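# Where to Close the Virtual Ring: Scaling Laws for the Value of Connectivity in Linearized Traffic

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines which vehicles a connected automated vehicle should listen to in order to damp waves that are born behind it. A linearized chain of $N$ identical, string unstable drivers obeying the delayed optimal velocity model is considered. The automated vehicle may apply any stabilizing linear time-invariant feedback of the speeds of connected followers, subject to a fixed bound on control effort that exceeds an explicit threshold. The benefit is measured by the number of drivers whose amplification is cancelled, and it is found up to a constant factor for every connectivity pattern. With $p$ optimally placed connected followers, it has order $N^{(2^p-1)/(3\cdot 2^p-1)}$. The exponents $1/5,\ 3/11,\ 7/23,\dots$ approach the value $1/3$ of full connectivity. For fixed $p$ and $N\to\infty$, the leading constant and the optimal position of each connected follower are also derived.

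## 1 Introduction

Human drivers often amplify the speed fluctuations of the vehicle ahead. In a long chain, this string instability lets a small driving error grow exponentially into a traffic wave. Automated vehicles can dissipate such waves, as shown by ring road experiments [1], and the penetration they need for this purpose is still being studied [2].

Connectivity allows a connected automated vehicle (CAV) to respond to connected human-driven vehicles (CHVs) behind it. Molnár, Hopka, Upadhyay, Van Nieuwstadt and Orosz [3] analyzed the resulting feedback loop, called a *virtual ring*, for a CHV at the tail of the chain. Related strategies include leading cruise control [4] and the cooperation of CAV pairs [5]. In particular, [4] established the controllability of the followers and simulated the response to a perturbation behind the CAV. Optimal controllers have been designed for prescribed communication topologies [6], and the placement of automated vehicles has been optimized [7].

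The limitations of such feedback have been studied in other settings. Integral constraints restrict string stability in fully automated platoons [8, 9]. Localized control of extended unstable systems can require exponentially large gains [10]. In flow control, numerical studies show that time lag pulls the best sensor toward the actuator [11]. To our knowledge, these and other earlier works do not determine how the best attainable damping depends on the number and positions of CHVs.

The head-to-tail transfer function used in [3] cannot answer this question. If only the lead vehicle is perturbed, the nominal model determines the speed of every follower from that of the CAV, so the messages of a CHV contain nothing new. They become informative when the following drivers make errors of their own. A distant CHV then reveals the errors of many drivers, but it reveals them late. We therefore ask: *where should the virtual ring be closed, and how much is each additional CHV worth?*

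Here we answer this question for the linearized model of [3]. Rather than tuning the gains of one control law, we optimize over all linear time-invariant speed feedback with bounded effort. The upper bounds start from a Poisson integral argument of the type used for delayed plants by Freudenberg and Looze [12]. The controllers rely on the parameterization of Zames [13] and on Sarason's operator form of Pick interpolation [14]. We first describe the problem, then state the scaling laws, and finally prove them by analyzing one virtual ring at a time.

## 2 Traffic Control with Several Virtual Rings

### 2.1 Model of the Vehicle Chain

Consider a single lane where the lead vehicle $1$ travels at constant speed. It is followed by the CAV, indexed $0$, and by human drivers $-1,\dots,-N$. Vehicle $n$ has headway $h_n$ and speed $v_n$. Its desired acceleration $u_n$ is realized with delay $\tau$ by human drivers and with delay $\sigma$ by the CAV. We use the optimal velocity model and the adaptive cruise control (ACC) of [3], with additional inputs:

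$$
\begin{aligned}
u_{-n}&=\alpha_{\rm H}\big(V_{\rm H}(h_{-n})-v_{-n}\big)+\beta_{\rm H}(v_{-n+1}-v_{-n})+w_n,\qquad 1\le n\le N,\\
u_0&=\alpha\big(V(h_0)-v_0\big)+\beta(v_1-v_0)+u_{\rm B}.
\end{aligned}
$$

Here $w_n$ is the error of the $n$-th driver, and $u_{\rm B}$ is the CAV's response to the traffic behind.

We linearize about uniform flow, where the range policies $V_{\rm H}$ and $V$ have gradients $\kappa_{\rm H}$ and $\kappa$. The characteristic functions are

$$
\Delta_{\rm H}(s)=s^2+e^{-s\tau}\big((\alpha_{\rm H}+\beta_{\rm H})s+\alpha_{\rm H}\kappa_{\rm H}\big),\qquad
\Delta_0(s)=s^2+e^{-s\sigma}\big((\alpha+\beta)s+\alpha\kappa\big).
$$

With zero initial perturbations, the Laplace transforms of the speed fluctuations satisfy

$$
V_{-n}=TV_{-n+1}+DW_n,\qquad V_0=PU_{\rm B},
$$

where

$$
T=\frac{e^{-s\tau}(\beta_{\rm H}s+\alpha_{\rm H}\kappa_{\rm H})}{\Delta_{\rm H}},\qquad D=\frac{se^{-s\tau}}{\Delta_{\rm H}},\qquad P=\frac{se^{-s\sigma}}{\Delta_0}.
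$$

**Standing assumptions.** We take $\alpha_{\rm H},\beta_{\rm H},\kappa_{\rm H},\tau>0$ and $\sigma\ge0$. Each vehicle is plant stable, that is, $\Delta_{\rm H}$ and $\Delta_0$ have no zeros in $\Re s\ge0$. The human drivers are string unstable, that is, $\sup_\omega|T(i\omega)|>1$.

These assumptions imply the following fact, which is proved in the Appendix.

**Lemma 1.** *The maximum of $|T(i\omega)|$ over $\omega\ge0$ is attained at a single frequency $\omega_*>0$, and there are $\mu,b>0$ such that*

$$
\log|T(i\omega_*+iy)|=\mu-by^2+O(|y|^3).
$$

### 2.2 Traffic Controllers and Their Effort

A *connectivity pattern* $\mathbf m$ is a list $1\le m_1<\dots<m_p\le N$, meaning that vehicles $-m_1,\dots,-m_p$ send their speeds to the CAV. We put

$$
m_0=0,\qquad m_{p+1}=\infty,\qquad k_j=m_{j-1}+1 .
$$

The $j$-th CHV is the first one to feel the errors of drivers $k_j,\dots,m_j$. The CAV can isolate these errors through the residual

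$$
Y_j=V_{-m_j}-T^{m_j-m_{j-1}}V_{-m_{j-1}}=\sum_{n=k_j}^{m_j}T^{m_j-n}DW_n .
$$

Let $\mathcal H_\infty$ denote the bounded analytic functions on $\Re s>0$, with the supremum norm. We consider the controllers

$$
U_{\rm B}=\sum_{j=1}^pR_jY_j,\qquad R_j\in\mathcal H_\infty,\quad R_j(\bar s)=\overline{R_j(s)}. \tag{1}
$$

**Remark 1 – Generality of the controllers.** The residuals do not depend on $u_{\rm B}$, so (1) preserves stability. Conversely, take any internally stabilizing linear time-invariant feedback of $v_0,v_{-m_1},\dots,v_{-m_p}$. Since the plant is stable, the closed-loop input is an $\mathcal H_\infty$ filter of the speeds that would occur with $u_{\rm B}=0$ [13]. These speeds are $\mathcal H_\infty$ combinations of the $Y_j$. Thus (1) covers all such feedback, including every plant stable adaptive traffic controller $u_{\rm B}=\sum_j\beta_j(v_{-m_j}-v_0)$ of [3].

Let $Q_n$ and $G_n$ be the transfer functions from $w_n$ to $u_{\rm B}$ and to $v_{-N}$, respectively. We fix an effort bound $K$, independent of $N$, and study the problem

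$$
\text{minimize}\quad J=\max_n\|G_n\|_\infty\qquad\text{subject to}\quad\max_n\|Q_n\|_\infty\le K. \tag{2}
$$

The constraint says that the CAV's extra acceleration command is at most $K$ times as large, in $\mathcal L_2$ norm, as the error of any one driver who triggers it.

Below, $C$ and the constants implied by $O(\cdot)$ depend only on the vehicle parameters and $K$, and $C$ may change from line to line. We write $x\asymp y$ if $x/y$ lies between two such positive constants, and $x\sim y$ if $x/y\to1$.

Without connectivity, $G_n=T^{N-n}D$ and the cost is $J_{\rm ACC}\asymp e^{\mu N}$. We define the *value* of a pattern as

$$
E(\mathbf m)=\frac1\mu\log\frac{J_{\rm ACC}}{\inf J}\ \ge0,
$$

with the infimum taken in (2). Optimal traffic control is therefore as beneficial as removing about $E(\mathbf m)$ drivers from the chain. The largest value among patterns with at most $p$ CHVs is denoted by $E_p(N)$.

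## 3 Value of Connectivity

### 3.1 Arbitrary Connectivity Patterns

Define the effort threshold

$$
K_0=\frac{|\Delta_0(i\omega_*)|}{|i\beta_{\rm H}\omega_*+\alpha_{\rm H}\kappa_{\rm H}|}.
$$

**Theorem 1.** *If $K<K_0$, then $E(\mathbf m)\le C$ for all $N$ and all patterns. If $K>K_0$, then, uniformly in $N$, $p$ and $\mathbf m$,*

$$
1+E(\mathbf m)\ \asymp\ \Psi(\mathbf m):=\min_{1\le j\le p+1}\left\{k_j+\Big(\frac{Nk_j^4}{m_j^2}\Big)^{1/3}\right\}. \tag{3}
$$

**Corollary 1.** *Let $K>K_0$.*

*(a) A single CHV at position $m$ gives $1+E\asymp\min\{m,\ 1+(N/m^2)^{1/3}\}$.*

*(b) Uniformly in $N\ge1$ and $p\ge1$,*

$$
1+E_p(N)\asymp N^{\gamma_p},\qquad \gamma_p=\frac{2^p-1}{3\cdot2^p-1}.
$$

*(c) Full connectivity gives $1+E\asymp N^{1/3}$. As $N\to\infty$, this order is attainable with $p=p(N)$ CHVs if and only if $p-\log_2\log N$ is bounded below.*

*(d) Let each driver be connected independently with probability $\rho\in(0,1]$. For every $\varepsilon>0$, with probability at least $1-\varepsilon$, we have $1+E\asymp1+(\rho^2N)^{1/3}$. Here the constants also depend on $\varepsilon$, but not on $\rho$ or $N$.*

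**Remark 2 – Closing the ring at the tail.** Under a fixed effort bound, no pattern changes the exponential growth rate $\mu$. A CHV at the tail reduces $J$ by at most a constant factor, whereas a CHV near position $N^{1/5}$ reduces it by the factor $\exp(cN^{1/5})$ for some $c>0$. This does not conflict with the benefits reported in [3], which concern perturbations of the lead vehicle.

### 3.2 Optimal Connectivity Patterns

Two more quantities are needed for the exact asymptotics. The first acts as an effective delay per driver:

$$
\theta=\tau+\frac1\pi\int_{-\infty}^{\infty}\frac{\max\{0,-\log|T(i\omega)|\}}{(\omega-\omega_*)^2}\,d\omega .
$$

The second describes the available effort. Let $(\mathcal Iu)(t)=\int_0^tu$ be the integration operator on $\mathcal L_2(0,1)$. For $K>K_0$, define $\lambda>0$ by

$$
\big\|\exp(\lambda^2\mathcal I/4)\big\|=K/K_0. \tag{4}
$$

This equation has a unique solution. Indeed, for $c\ge0$ the norm $\|e^{c\mathcal I}\|$ is the supremum of $\langle e^{c\mathcal I}u,v\rangle$ over nonnegative unit vectors $u,v$. Each of these is a power series in $c$ with nonnegative coefficients. Hence the norm is convex in $c$. It equals $1$ at $c=0$ and is at least $1+c/2$, so it increases strictly to infinity.

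**Theorem 2.** *Fix $K>K_0$ and $p\ge1$, and set*

$$
N_*=\frac{256\,\theta^2\lambda}{9\pi^2\mu^2b},\qquad
m_j^*=\frac\lambda\mu\Big(\frac N{N_*}\Big)^{\frac{2^j-1}{3\cdot2^p-1}} .
$$

*Then, as $N\to\infty$,*

$$
E_p(N)\sim\frac\lambda\mu\Big(\frac N{N_*}\Big)^{\gamma_p}.
$$

*A sequence of patterns with at most $p$ CHVs satisfies $E(\mathbf m)\sim E_p(N)$ if and only if it eventually has exactly $p$ CHVs and $m_j\sim m_j^*$ for $j=1,\dots,p$.*

**Example 1.** The first few cases have the following orders.

| Number of CHVs | Optimal positions | Value |
|---|---|---|
| 1 | $N^{1/5}$ | $N^{1/5}$ |
| 2 | $N^{1/11},\ N^{3/11}$ | $N^{3/11}$ |
| 3 | $N^{1/23},\ N^{3/23},\ N^{7/23}$ | $N^{7/23}$ |

The spacing has a physical explanation. To counter an error of driver $k$, the CAV launches an opposite wave, which the drivers in between amplify by about $e^{\mu k}$. This amplification costs no effort, and it pays for predicting the error over a longer horizon. The affordable horizon turns out to be proportional to $k^2$, and the repeated squaring produces the powers $2^j$.

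**Remark 3 – Scope.** The results concern long chains, small perturbations and an exactly known model. For the parameters of [3], one has $\omega_*\approx0.58$ rad/s and $e^\mu\approx1.03$ (see also [5]), which gives $K_0\approx1.2$. Since $N_*$ contains the factor $\mu^{-2}\approx10^3$, Theorem 2 should not be read as a numerical prediction for chains of a few dozen vehicles.

## 4 Dynamics of a Single Virtual Ring

This section and the next contain the proofs. We show that each ring must cut a narrow notch into the spectrum around $\omega_*$, and we determine which notches are possible. Standard facts about $\mathcal H_\infty$ are taken from [15], and inequalities on the imaginary axis are understood almost everywhere.

### 4.1 Transfer Functions

Fix $j\le p$ and write $k=k_j$, $m=m_j$, $R=R_j$. For $k\le n\le m$ we have

$$
Q_n=RT^{m-n}D,\qquad G_n=T^{N-n}D\,(1-L),\qquad L=-PRT^m. \tag{5}
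$$

For $n>m_p$ we have $Q_n=0$ and $G_n=T^{N-n}D$. Thus (2) splits into independent problems, one for each ring. We call $R$ *admissible* if $\|Q_n\|_\infty\le K$ for $k\le n\le m$.

Let $T_+$ be the outer function that is positive on the positive real axis and has modulus $\max\{1,|T|\}$ on the imaginary axis. Then $1\le|T_+|\le e^\mu$ in $\Re s>0$. Put $T_-=T/T_+$ and

$$
\Phi=Ke^{-s\sigma}\frac{\Delta_{\rm H}}{\Delta_0}T_+^kT_-^m,\qquad f=-\frac{sRT_+^{m-k}}{K\Delta_{\rm H}}. \tag{6}
$$

Then $L=\Phi f$. On the imaginary axis $\max_{k\le n\le m}|T|^{m-n}=|T_+|^{m-k}$, so $R$ is admissible exactly when $\|f\|_\infty\le1$.

The functions $\Delta_{\rm H}/(1+s)^2$, $\Delta_0/(1+s)^2$ and $e^{s\tau}(1+s)T$ are bounded and bounded away from zero in $\Re s\ge0$. The Poisson formula therefore gives

$$
-\log|T_-(x+i\omega)|=\tau x+\frac1\pi\int\frac{x\max\{0,-\log|T(i\omega')|\}}{x^2+(\omega-\omega')^2}\,d\omega'\ \ge\ \tau x .
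$$

Write $s_*=i\omega_*$. Since $|T_-|=1$ on a segment of the axis around $s_*$, the function $\log T_-$ extends analytically across this segment by reflection. Its derivative at $s_*$ is real, and it equals $-\theta$ by the last formula.

Fix $r_0\in(0,\omega_*/2]$ such that $T_\pm$, $\Delta_{\rm H}$ and $\Delta_0$ are analytic and nonzero in a neighborhood of the disk $|s-s_*|\le r_0$. We obtain

$$
|\Phi(s)|\le Ce^{\mu k-m\tau\Re s}\qquad(\Re s\ge0), \tag{7}
$$

$$
\Phi(s_*+z)=\Phi(s_*)\exp\big(-\theta mz+O(k|z|+m|z|^2)\big)\qquad(|z|\le r_0), \tag{8}
$$

$$
|\Phi(s_*)|=(K/K_0)\,e^{\mu(k-1)}. \tag{9}
$$

In the rest of this section, $K>K_0$.

### 4.2 Notches and the Response of the Tail

For a depth $d>0$ and a half-width $0<\delta\le r_0$, define the profile $q$ and its normalized area $a$ by

$$
q(y)=d\max\Big\{0,1-\frac{y^2}{\delta^2}\Big\},\qquad a=\frac1\pi\int q=\frac{4d\delta}{3\pi}.
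$$

We say that the ring $(k,m)$ *has the notch* $(d,\delta)$ if some admissible $R$ gives

$$
|1-L(s_*+iy)|\le e^{-q(y)}\qquad(|y|\le\delta).
$$

We say that it *nearly has* the notch if the same holds with an extra factor $C_0d^2e^{\mu k}$ on the right. The constant $C_0$ is fixed in the proof of Lemma 5.

Let $\psi(y)=\mu-\log|T(s_*+iy)|\ge0$.

**Lemma 2.** *(a) Suppose an admissible $R$ gives $\|G_k\|_\infty\le e^{\mu N-\ell}$. Then the ring has every notch such that $d\le\ell-\mu k-C$ and $N\psi(y)\le dy^2/\delta^2$ for $|y|\le\delta$.*

*(b) Suppose the ring nearly has a notch such that $d\ge1$ and $N\psi(y)\ge d\min\{1,y^2/\delta^2\}$ for $y\ge-\omega_*$. Then the corresponding $R$ gives $\|G_n\|_\infty\le Cd^2e^{\mu(N+k)-d}$ for $k\le n\le m$.*

*Proof.* (a) For $|y|\le r_0$, the modulus $|D(s_*+iy)|$ is bounded below, and $|T|^{N-k}\ge e^{\mu(N-k)-N\psi}$. By (5), $|1-L|\le Ce^{-\ell+\mu k+N\psi}$, which gives the claim.

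(b) By symmetry it suffices to consider $y\ge-\omega_*$. Using (7) outside the notch, we have $|1-L|\le Cd^2e^{\mu k-q}$ for all $y$. Moreover, $|T|^{N-n}\le\max\{1,e^{\mu N-N\psi}\}$. The hypothesis gives $N\psi+q\ge d$, and at $y=-\omega_*$ it gives $d\le\mu N$, because $T(0)=1$. The claim follows from (5). ∎

By Lemma 1, there are $b_0,b_1>0$ such that $\psi(y)\le b_1y^2$ for $|y|\le r_0$ and $\psi(y)\ge b_0\min\{y^2,r_0^2\}$ for $y\ge-\omega_*$. Hence the conditions on $\psi$ hold if

$$
\delta^2\le\frac d{b_1N}\ \text{ in (a)},\qquad\qquad \delta^2=\frac d{b_0N}\ \text{ in (b)}. \tag{10}
$$

For sufficiently small $\delta$, one may use any fixed $b_1>b$ and any fixed $b_0\in(0,b)$ in (10).

### 4.3 Limits on Notches

Define

$$
H(z)=\frac1\pi\int\frac{q(y)}{z-iy}\,dy,\qquad \Re z>0 .
$$

Its real part is the Poisson integral of $q$, so $e^H\in\mathcal H_\infty$. Furthermore,

$$
H(z)=\frac az+O\Big(\frac{a\delta}{|z|^2}\Big)\qquad(|z|\ge2\delta). \tag{11}
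$$

If the ring has the notch, then $|e^H(1-L)|\le1+\|\Phi\|_\infty$ on the axis, and therefore

$$
|1-L(s_*+z)|\le(1+\|\Phi\|_\infty)\,e^{-\Re H(z)}\qquad(\Re z>0). \tag{12}
$$

**Lemma 3.** *There is a constant $C_1$ such that, if the ring has a notch with $d\ge C_1k$, then $am\le C_1k^2$.*

*Proof.* With $C$ from (7), let $\Gamma=\log(2+2Ce^{\mu k})=O(k)$ and $x=a/(2\Gamma)$. If $d\ge5\Gamma$, then $x\ge\delta$, and

$$
\Re H(x)\ge\frac{ax}{x^2+\delta^2}\ge\frac a{2x}=\Gamma .
$$

Thus (12) gives $|L(s_*+x)|\ge1/2$, while (7) gives $|L(s_*+x)|\le\frac12e^{\Gamma-m\tau x}$. Hence $m\tau x\le\Gamma$, that is, $am\le2\Gamma^2/\tau$. ∎

To find the exact constants, we call a sequence of quadruples $(k,m,d,\delta)$ *narrow* if $a\to0$ and $k^2/d\to0$.

**Lemma 4.** *Suppose the rings have the notches along a narrow sequence.*

*(a) If $k=1$, then $\limsup4\theta ma\le\lambda^2$.*

*(b) If $k\to\infty$, then $\limsup4\theta ma/k^2\le\mu^2$.*

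*Proof.* By Lemma 3, $ma/k^2$ is bounded. We pass to a subsequence on which it converges, and we may assume that the limit is positive.

(a) Let $\theta ma\to c$. By (9), the functions $\zeta\mapsto\Phi(s_*)f(s_*+a/\zeta)$ are bounded by $K/K_0$ in $\Re\zeta>0$. Along a further subsequence they converge locally uniformly to some $F$ with $\|F\|_\infty\le K/K_0$.

By (8), $L(s_*+a/\zeta)\to e^{-c/\zeta}F(\zeta)$. Since $\delta/a\to0$, (11) gives $H(a/\zeta)\to\zeta$. Thus (12) yields

$$
|1-e^{-c/\zeta}F(\zeta)|\le Ce^{-\Re\zeta}.
$$

It follows that $e^\zeta\big(F(\zeta)-e^{c/\zeta}\big)$ is bounded in $\Re\zeta\ge1$. By the Paley–Wiener theorem, the causal systems with transfer functions $F$ and $e^{c/\zeta}$ act identically on the time interval $[0,1]$. The second one acts there as $e^{c\mathcal I}$. Therefore $\|e^{c\mathcal I}\|\le K/K_0$, and (4) gives $4c\le\lambda^2$.

(b) Put $c=\theta ma\to\infty$ and $r=a/\sqrt c$, so that $\theta mr=a/r=\sqrt c$. Since $c/k^2$ has a positive limit, the quantities $kr$, $mr^2$, $\delta/r$ and $a\delta/r^2$ all tend to zero. On the semicircle $z=re^{i\vartheta}$, $|\vartheta|\le\pi/2$, formulas (8) and (11) give, uniformly,

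$$
\frac{e^{H(z)}}{\Phi(s_*+z)}=\frac{e^{2\sqrt c\cos\vartheta}}{\Phi(s_*)}\,(1+o(1)). \tag{13}
$$

We integrate the identity

$$
\frac{e^H}\Phi=e^Hf+\frac{e^H(1-L)}\Phi,
$$

where $\Phi$, $f$ and $L$ are evaluated at $s_*+z$, over this semicircle against

$$
\frac{r\,dz}{(r+z)^2}=\frac{i\,d\vartheta}{4\cos^2(\vartheta/2)}.
$$

The first term on the right belongs to $\mathcal H_\infty$. Its contour can be moved to the rays $z=iy$, $|y|\ge r$, where $|e^Hf|\le1$. Its integral is thus at most $\pi/2$ in modulus.

The second term is bounded and analytic in the half-disk, so its contour can be moved to the diameter. There $|\Phi|\ge1$ eventually, by (8) and (9). The term is bounded by $1$ inside the notch and by $(1+|\Phi|)/|\Phi|\le2$ outside it. Its integral is thus at most $\pi$ in modulus.

Together with (13), this gives

$$
(1-o(1))\int_{-\pi/2}^{\pi/2}\frac{e^{2\sqrt c\cos\vartheta}}{4\cos^2(\vartheta/2)}\,d\vartheta\le\frac{3\pi}2|\Phi(s_*)| .
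$$

Taking logarithms and using (9), we obtain $2\sqrt c\,(1-o(1))\le\mu k+C$. ∎

### 4.4 Design of Notches

We now show that these limits can be reached. The idea is to make $1-L$ vanish at many frequencies whose density is proportional to $q$.

For an integer $\nu$, define $y_1<\dots<y_\nu$ in $(-\delta,\delta]$ by $\int_{-\delta}^{y_l}q=\pi al/\nu$. Let $\Sigma$ be the $\nu\times\nu$ matrix with ones below the diagonal and zeros elsewhere, and put

$$
A_\nu=i\,{\rm diag}(y_1,\dots,y_\nu)+\frac a\nu\Sigma,\qquad \|A_\nu\|\le a+\delta .
$$

Matrix norms are spectral norms.

**Lemma 5.** *Let $d\ge2$ and $a+\delta<r_0$. The ring nearly has the notch if*

$$
\Big(1+\frac a{\omega_*}\Big)^2\limsup_{\nu\to\infty}\big\|\Phi(s_*I+A_\nu)^{-1}\big\|<1. \tag{14}
$$

*Proof.* We keep $k,m,d,\delta$ fixed, take $\nu$ large, and write $\eta=a/(2\nu)$. The symbol $\mathbf 1$ denotes a vector of ones.

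*Step 1: combining the two peaks.* Consider the lower triangular matrix

$$
Z=\begin{bmatrix}s_*I+A_\nu&0\\ 2\eta\mathbf 1\mathbf 1^{\top}&-s_*I+\bar A_\nu\end{bmatrix}.
$$

Its eigenvalues $\xi_1,\dots,\xi_{2\nu}$ are the distinct points $\pm i(\omega_*+y_l)$. Since $\|A_\nu\|\le\omega_*/2$, a Neumann series solves

$$
2s_*X+XA_\nu-\bar A_\nu X=2\eta\mathbf 1\mathbf 1^\top
$$

with $\|X\|\le a/\omega_*$. The matrix $\left[\begin{smallmatrix}I&0\\X&I\end{smallmatrix}\right]$ block diagonalizes $Z$, and both it and its inverse have norm at most $1+a/\omega_*$. The two diagonal blocks are complex conjugates, and $\Phi(\bar s)=\overline{\Phi(s)}$. Hence (14) gives $\|\Phi(Z)^{-1}\|<1$ for large $\nu$.

Let

$$
\chi(s)=\frac s{(s+\epsilon)(1+\epsilon s)},\qquad \varphi=\frac1{\chi\Phi}.
$$

Given $\nu$, choose $\epsilon>0$ so small that $\|\varphi(Z)\|\le1$ and $|\chi|\le2$ on $|s-s_*|\le r_0$.

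*Step 2: interpolation.* We have $Z+Z^*+2\eta I=2\eta\mathbf 1\mathbf 1^\top$. Let $e_l$ be eigenvectors with $Z^*e_l=\bar\xi_le_l$. The identity gives $|\mathbf 1^\top e_l|=\|e_l\|$, so we may normalize $\mathbf 1^\top e_l=1$. It then gives $e_j^*e_l=2\eta/(\xi_j+\bar\xi_l+2\eta)$, and therefore

$$
e_j^*\big(I-\varphi(Z)\varphi(Z)^*\big)e_l=2\eta\,\frac{1-\varphi(\xi_j)\overline{\varphi(\xi_l)}}{\xi_j+\bar\xi_l+2\eta}.
$$

The matrix with these entries is positive semidefinite. By Pick's theorem [15, Ch. I], this is exactly the condition for the existence of an analytic function $g$ on $\Re s>-\eta$ with $|g|\le1$ and $g(\xi_l)=\varphi(\xi_l)$ for all $l$. Averaging $g(s)$ with $\overline{g(\bar s)}$, we may assume that $g$ is real on the real axis.

Set $f=\chi g$ and define $R$ by (6). Since $\chi\Delta_{\rm H}/s$ and $1/T_+$ belong to $\mathcal H_\infty$, so does $R$. It is admissible because $\|\chi\|_\infty\le1$. By construction, $L(\xi_l)=1$ for all $l$.

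*Step 3: dividing out the zeros.* In the region $|z|<r_0$, $\Re z>-\eta$, we have $|1-L(s_*+z)|\le Ce^{\mu k}$ for large $\nu$, by (7) and the continuity of $\Phi$. The product

$$
B(z)=\prod_{l=1}^\nu\frac{z-iy_l}{z-iy_l+2\eta}
$$

has modulus $1$ on $\Re z=-\eta$. On $|z|=r_0$ it satisfies $|B|^{-1}\le e^{a/(r_0-\delta)}\le e$. The maximum principle applied to $(1-L)/B$ gives

$$
|1-L(s_*+iy)|\le Ce^{\mu k}|B(iy)|\qquad(|y|\le\delta).
$$

*Step 4: the shape of the notch.* The function

$$
\phi(t)=\frac12\log\frac{1+t^2}{d^{-2}+t^2}
$$

is nonnegative, has integral $\pi(1-1/d)$, and has total variation $2\log d$. The counting function of the $y_l$ differs from $(2\pi\eta)^{-1}\int_{-\infty}^yq$ by at most $1$. Integration by parts gives

$$
-\log|B(iy)|\ge\sum_l\phi\Big(\frac{y-y_l}{2\eta}\Big)\ge\frac1\pi\int\phi(t)\,q(y-2\eta t)\,dt-2\log d .
$$

As $\nu\to\infty$, the integral term tends uniformly to $(1-1/d)q(y)\ge q(y)-1$. Thus $|B(iy)|\le d^2e^{2-q(y)}$ for large $\nu$. With Step 3, this proves the lemma and fixes $C_0$. ∎

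**Lemma 6.** *(a) There is a constant $\varepsilon_0>0$ such that the ring nearly has the notch whenever $a\le\varepsilon_0$, $k\le\varepsilon_0d$ and $am\le\varepsilon_0k^2$.*

*(b) Along a narrow sequence, the rings eventually nearly have the notches in each of the following cases:*

- *$k=1$ and $\limsup4\theta ma<\lambda^2$;*
- *$k\to\infty$ and $\limsup4\theta ma/k^2<\mu^2$.*

*Proof.* We verify (14). The other hypotheses of Lemma 5 hold for small $\varepsilon_0$ in (a), and eventually in (b).

The row and column sums of $\Sigma^j$ are at most $\binom{\nu-1}j$, so $\|\Sigma^j\|\le\nu^j/j!$. Expand the resolvent of $A_\nu$ in powers of its nilpotent part and compare entries in modulus. For $|z|=r$ with $2\delta\le r\le r_0$, this yields

$$
\|(zI-A_\nu)^{-1}\|\le\sum_{j\ge0}\frac{(a/\nu)^j\|\Sigma^j\|}{(r-\delta)^{j+1}}\le\frac{e^{a/(r-\delta)}}{r-\delta}.
$$

By Cauchy's formula and (8), uniformly in $\nu$,

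$$
\log\|\Phi(s_*I+A_\nu)^{-1}\|\le-\log|\Phi(s_*)|+\theta mr+\frac a{r-\delta}+O\Big(\frac\delta r+kr+mr^2\Big). \tag{15}
$$

(a) Let $\mu_0=\min\{\mu,\log(K/K_0)\}>0$, so that $\log|\Phi(s_*)|\ge\mu_0k$. Take $r=4a/(\mu_0k)$. Then $r$ and $\delta/r$ are $O(\varepsilon_0)$, and $mr=O(\varepsilon_0k)$. For small $\varepsilon_0$ we also have $a/(r-\delta)\le\mu_0k/2$. The right side of (15) is then at most $-\mu_0k/2+O(\varepsilon_0k)$, which implies (14) for small $\varepsilon_0$.

(b) If $k\to\infty$, take $r=2a/(\mu k)$. The right side of (15) becomes

$$
-\frac{\mu k}2\Big(1-\frac{4\theta ma}{\mu^2k^2}+o(1)\Big)\to-\infty .
$$

If $k=1$, put $c=\theta ma$ and apply Cauchy's formula on $|z|=2(a+\delta)$. On this circle the resolvent has norm at most $1/(a+\delta)$, and (8) gives $\Phi(s_*)/\Phi(s_*+z)=e^{\theta mz}+o(1)$. Since $m\delta\to0$, we obtain, uniformly in $\nu$,

$$
\Phi(s_*)\,\Phi(s_*I+A_\nu)^{-1}=e^{\theta mA_\nu}+o(1)=e^{c\Sigma/\nu}+o(1).
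$$

The operator $u\mapsto\int_0^{\lfloor\nu t\rfloor/\nu}u$ acts as $\Sigma/\nu$ on step functions with $\nu$ equal steps, and it converges to $\mathcal I$ in norm. Hence $\limsup_\nu\|e^{c\Sigma/\nu}\|\le\|e^{c\mathcal I}\|$. By (4), the last norm eventually stays below $K/K_0=|\Phi(s_*)|$ by a fixed margin. This gives (14). ∎

## 5 Performance of the Vehicle Chain

We now combine the rings.

### 5.1 Proof of Theorem 1

The case $p=0$ is trivial, so let $p\ge1$. If $K<K_0$, then (9) gives $|L(s_*)|\le K/K_0$ for the first ring. Hence

$$
J\ge|G_1(s_*)|\ge e^{\mu(N-1)}|D(s_*)|\,(1-K/K_0),
$$

where the value at $s_*$ is understood through the essential supremum over shrinking neighborhoods. Thus $E\le C$. From now on, let $K>K_0$.

*Upper bound.* Suppose a controller meets the effort bound and gives $J\le e^{\mu N-\ell}$. For $j\le p$, put $d=\ell-\mu k_j-C$ as in Lemma 2(a). If $d<C_1k_j$, then $\ell\le Ck_j$. Otherwise, take $\delta=\min\{r_0,\sqrt{d/(b_1N)}\}$. Lemmas 2(a) and 3 give

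$$
d\,\delta\,m_j\le Ck_j^2 .
$$

For $j=1$, these alternatives imply $\ell\le CN^{1/3}$. Consequently $\delta\asymp\sqrt{d/N}$ whenever the second alternative occurs, and for every $j\le p$,

$$
\ell\le C\Big(k_j+(Nk_j^4/m_j^2)^{1/3}\Big).
$$

Finally,

$$
\ell\le\mu k_{p+1}+C. \tag{16}
$$

For $m_p<N$, this follows by evaluating $G_{k_{p+1}}=T^{N-k_{p+1}}D$ at $s_*$. For $m_p=N$, it follows from $\ell\le CN^{1/3}$. Since $J_{\rm ACC}\asymp e^{\mu N}$, we conclude that $1+E\le C\Psi$.

*Lower bound.* Choose a small constant $\varepsilon\le\min\{\varepsilon_0,1/2,1/(2\mu)\}$, and put $d=\varepsilon\Psi$ and $\delta=\sqrt{d/(b_0N)}$. The first term in (3) shows that $\Psi\le2N^{1/3}$. For small $\varepsilon$ we therefore have $\delta\le r_0$ and $a\le C\varepsilon^{3/2}\le\varepsilon_0$.

For a ring with $k_j\ge\varepsilon d$, take $R_j=0$. Its drivers have $\|G_n\|_\infty\le Ce^{\mu N-\mu\varepsilon d}$. The same bound holds for $n>m_p$, since $k_{p+1}\ge\Psi$.

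For any other ring, $k_j<\varepsilon d\le\Psi/2$, so $(Nk_j^4/m_j^2)^{1/3}\ge\Psi/2$. This gives $am_j\le C\varepsilon^{3/2}k_j^2\le\varepsilon_0k_j^2$. Lemmas 6(a) and 2(b) provide an admissible $R_j$ with $\|G_n\|_\infty\le Cd^2e^{\mu N-d/2}$.

Hence $E\ge\Psi/C-C$. Together with $E\ge0$, this proves (3). ∎

### 5.2 Proof of Corollary 1

Part (a) is (3) with $p=1$.

For (b), put $\Lambda_0=N^{1/(3\cdot2^p-1)}$ and $x=N^{\gamma_p}$. Then $x=\Lambda_0^{2^p-1}$ and $x^3=N/\Lambda_0^2$. We show that $x\le\max\Psi\le3x$.

For the lower bound, take $m_j=\lfloor\Lambda_0^{2^j-1}\rfloor$. Then $k_j\ge\Lambda_0^{2^{j-1}-1}$, so $k_j^2/m_j\ge1/\Lambda_0$ for $j\le p$, and $k_{p+1}\ge x$. Every term in (3) is at least $x$. Deleting repeated positions only removes terms.

For the upper bound, suppose a pattern with $p'\le p$ CHVs has $\Psi>3x$. We claim that $k_j\le\Lambda_0^{2^{j-1}-1}$ for $j\le p'+1$. This is true for $j=1$. If it is true for some $j\le p'$, then $k_j\le x$, and hence $(Nk_j^4/m_j^2)^{1/3}>2x$. It follows that

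$$
k_{j+1}\le2m_j\le\Lambda_0k_j^2\le\Lambda_0^{2^j-1}.
$$

The claim now gives $\Psi\le k_{p'+1}\le x$, a contradiction.

For (c), full connectivity gives $\Psi=1+N^{1/3}$. The second statement follows from (b) and

$$
N^{1/3-\gamma_p}=\exp\frac{2\log N}{3(3\cdot2^p-1)}.
$$

For (d), extend the random pattern to an infinite sequence $m_1'<m_2'<\cdots$, whose gaps have mean $1/\rho$, and set $m_0'=0$. By Markov's inequality and union bounds, there is $C_\varepsilon$ such that, with probability at least $1-\varepsilon$,

$$
m_1'\ge\frac1{C_\varepsilon\rho},\qquad m_j'-m_{j-1}'\le\frac{C_\varepsilon j^2}\rho\quad\text{for all }j .
$$

The first inequality bounds the first term in (3) from above, as required. Since $k_j\ge j$, the second gives $m_j'\le(C_\varepsilon+1)k_j^2/\rho$, which bounds the terms with $j\le p$ from below. For the last term, $m_{p+1}'>N$ gives $k_{p+1}^3\ge k_{p+1}^2\ge\rho^2N/(C_\varepsilon+1)$. ∎

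### 5.3 Proof of Theorem 2

Put $\Lambda=(N/N_*)^{1/(3\cdot2^p-1)}$, so that $\mu m_j^*=\lambda\Lambda^{2^j-1}$. We use this formula also for $j=0$. Define

$$
d^*=\mu m_p^*,\qquad\delta^*=\sqrt{\frac{d^*}{bN}},\qquad a^*=\frac{4d^*\delta^*}{3\pi}.
$$

Substituting $N_*$ gives $4\theta a^*=\mu\lambda/\Lambda$. Therefore

$$
4\theta a^*m_j^*=(\mu m_{j-1}^*)^2\quad(1\le j\le p),\qquad \mu m_0^*=\lambda. \tag{17}
$$

Moreover, $a^*\to0$, $\delta^*\to0$ and $(m_{j-1}^*)^2/d^*=O(1/\Lambda)$ for $j\le p$. All notch sequences used below are thus narrow.

*Achievability.* Let $m_j\sim m_j^*$ for all $j$, and fix $\varepsilon\in(0,1)$. Take $d=(1-\varepsilon)d^*$ and $\delta=\delta^*$, so that $a=(1-\varepsilon)a^*$. By (17) and Lemma 6(b), every ring eventually nearly has this notch.

Lemma 2(b) applies through (10) with $b_0=(1-\varepsilon)b$. Since $k_j=o(d)$, it gives $\|G_n\|_\infty\le e^{\mu N-(1-o(1))d}$ for $n\le m_p$. For $n>m_p$, we have $\|G_n\|_\infty\le Ce^{\mu(N-m_p)}$. As $\varepsilon$ is arbitrary,

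$$
\liminf E(\mathbf m)/m_p^*\ge1. \tag{18}
$$

*Converse.* Consider any sequence of patterns with at most $p$ CHVs that satisfies (18). Choose controllers that meet the effort bound and give $J\le e^{\mu N-\ell}$ with $\ell\ge\mu E(\mathbf m)-C$.

Suppose that, for some $j\le p$, the first $j-1$ CHVs exist and $k_j/m_{j-1}^*$ is bounded. Then $k_j=o(\ell)$, so (16) shows that the $j$-th CHV eventually exists too. For each fixed $\varepsilon\in(0,1)$, apply Lemma 2(a) with $b_1=b/(1-\varepsilon)$. It shows that ring $j$ eventually has the notch $\big((1-\varepsilon)d^*,(1-\varepsilon)\delta^*\big)$, whose area is $(1-\varepsilon)^2a^*$. Lemma 3, and Lemma 4 with $\varepsilon\to0$, give

$$
\begin{aligned}
&a^*m_j=O(k_j^2),\\
&4\theta a^*m_j\le(1+o(1))\lambda^2&&\text{if }j=1,\\
&4\theta a^*m_j\le(1+o(1))(\mu k_j)^2&&\text{along subsequences with }k_j\to\infty .
\end{aligned} \tag{19}
$$

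Starting from $k_1=1$, we compare (19) with (17) and obtain $m_j\le(1+o(1))m_j^*$ for $j=1,\dots,p$ by induction. If $j\ge2$ and $k_j$ is bounded along a subsequence, the induction step uses the first line of (19), which gives $m_j=o(m_j^*)$ there.

Now (16) yields

$$
E(\mathbf m)\le m_p+C\le(1+o(1))m_p^* .
$$

With (18), we get $E(\mathbf m)\sim m_p\sim m_p^*$. Optimal patterns satisfy (18) by the first part of the proof, so $E_p(N)\sim m_p^*$.

It remains to locate the other CHVs. If $j\ge2$ and $m_j\sim m_j^*$, the first line of (19) forces $k_j\to\infty$. The third line and (17) then give $m_{j-1}\ge(1-o(1))m_{j-1}^*$. Downward induction proves $m_j\sim m_j^*$ for every $j$. ∎

## 6 Conclusions

We have determined how much a CAV gains from CHVs behind it when the disturbances originate within a linearized chain of identical, string unstable drivers. For linear time-invariant speed feedback with a fixed effort bound above $K_0$, one well-placed CHV cancels the amplification of order $N^{1/5}$ drivers, while full connectivity cancels that of order $N^{1/3}$. About $\log_2\log N$ CHVs suffice to reach the latter order. For a fixed number of CHVs, their optimal positions are asymptotically unique and far closer to the CAV than to the tail.

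The controllers constructed here are infinite dimensional and use the exact driver model. Heterogeneous or uncertain drivers, nonlinear dynamics and controllers, and the borderline case $K=K_0$ are left for future work.

## Appendix

### The Peak of the Human Response

*Proof of Lemma 1.* Write $c_1=\alpha_{\rm H}+\beta_{\rm H}$ and $c_0=\alpha_{\rm H}\kappa_{\rm H}$. The loop $e^{-s\tau}(c_1s+c_0)/s^2$ has a single crossover frequency $\Omega$, given by $\Omega^4=c_1^2\Omega^2+c_0^2$, and $\Omega>c_1$. By the Nyquist criterion, plant stability requires a positive phase margin, that is, $\Omega\tau<\arctan(c_1\Omega/c_0)$. Consequently,

$$
c_0\tau<c_1,\qquad c_1\tau<\pi/2. \tag{20}
$$

With $x=\omega^2$ and $t=\omega\tau$, direct calculation gives

$$
1-|T(i\omega)|^{-2}=\frac{-xF(x)}{\beta_{\rm H}^2x+c_0^2},\qquad
F(x)=x+c_1^2-\beta_{\rm H}^2-2c_0\cos t-\frac{2c_1}\tau\,t\sin t .
$$

For $t\ge\pi$, (20) implies

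$$
\tau^2F>t^2-\pi-\pi t\max\{0,\sin t\}>0 .
$$

For $0<t\le\pi$, it implies

$$
F''(x)=\frac{\tau^3}{2t^3}\Big((c_1-c_0\tau)(\sin t-t\cos t)+c_1t^2\sin t\Big)>0 .
$$

Hence $\{x>0:F(x)<0\}$ is a bounded interval, and it is nonempty by string instability. On this interval $\log(-F)$ is concave, while $\log\big(x/(\beta_{\rm H}^2x+c_0^2)\big)$ has a strictly negative second derivative. Their sum $\log(1-|T|^{-2})$ tends to $-\infty$ at both ends, so it has a unique and nondegenerate maximum. The same is then true of $\log|T(i\omega)|$ for $\omega>0$. ∎

## References

1. R. E. Stern et al. Dissipation of stop-and-go waves via control of autonomous vehicles: Field experiments. *Transportation Research Part C* 89 (2018). arXiv:1705.01693.
2. M. Bahavarnia, A. F. Taha. Stabilizing traffic flow via autonomous vehicles: A less conservative approach. arXiv:2609.08218.
3. T. G. Molnár, M. Hopka, D. Upadhyay, M. Van Nieuwstadt, G. Orosz. Virtual rings on highways: Traffic control by connected automated vehicles. arXiv:2204.11177.
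4. J. Wang, Y. Zheng, C. Chen, Q. Xu, K. Li. Leading cruise control in mixed traffic flow: System modeling, controllability, and string stability. arXiv:2012.04313.
5. S. Guo, G. Orosz, T. G. Molnar. Connected cruise and traffic control for pairs of connected automated vehicles. arXiv:2212.01756.
6. J. Wang, Y. Zheng, Q. Xu, J. Wang, K. Li. Controllability analysis and optimal control of mixed traffic flow with human-driven and autonomous vehicles. arXiv:2002.02099.
7. K. Li, J. Wang, Y. Zheng. Optimal formation of autonomous vehicles in mixed traffic flow. arXiv:2004.00397.
8. P. Seiler, A. Pant, K. Hedrick. Disturbance propagation in vehicle strings. *IEEE Transactions on Automatic Control* 49 (2004).
9. R. H. Middleton, J. H. Braslavsky. String instability in classes of linear time invariant formation control with limited communication range. *IEEE Transactions on Automatic Control* 55 (2010).
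10. R. O. Grigoriev, A. Handel. Nonnormality and the localized control of extended systems. arXiv:nlin/0207023.
11. B. Jin, S. J. Illingworth, R. D. Sandberg. Optimal sensor and actuator placement for feedback control of vortex shedding. arXiv:2103.16802.
12. J. S. Freudenberg, D. P. Looze. A sensitivity tradeoff for plants with time delay. *IEEE Transactions on Automatic Control* 32 (1987).
13. G. Zames. Feedback and optimal sensitivity: Model reference transformations, multiplicative seminorms, and approximate inverses. *IEEE Transactions on Automatic Control* 26 (1981).
14. D. Sarason. Generalized interpolation in $H^\infty$. *Transactions of the American Mathematical Society* 127 (1967).
15. J. B. Garnett. *Bounded Analytic Functions*. Academic Press (1981).
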